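# An exact convergence criterion for a class of nonlinear conjugate gradient methods with negative parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study J. Liu's class of conjugate gradient methods, in which $|\beta_k|$ is bounded by a scaled Liu–Storey parameter and the steps satisfy the strong Wolfe conditions. The objective function has a bounded level set and a Lipschitz gradient, and convergence means $\liminf\|g_k\|=0$. For arbitrary lower bounds $\beta_k\ge -b_k$, with $0\le b_k\le\infty$, we give a condition that is sufficient for all such runs to converge and is necessary in every dimension $n\ge2$. Without lower bounds, the condition is $\sigma\ge u/(1-u)$, where $\sigma$ is the curvature constant and $u$ is the parameter of the class. The convergence asserted by Liu therefore fails for smaller $\sigma$. For all parameter values, however, it is enough to forbid negative $\beta_k$ on a suitable set of iterations of density zero.

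**Keywords:** Unconstrained optimization; Conjugate gradient method; Strong Wolfe line search; Negative parameter; Global convergence

## 1. Introduction

In [1], Liu introduced a class of conjugate gradient methods built on the Liu–Storey (LS) method [2]. Its members generate sufficient descent directions although their parameters may have either sign. The aim of this paper is to determine exactly how often, and by how much, these parameters may be negative without losing global convergence.

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.2}$$
where $g_k=g(x_k)$ and $\alpha_k>0$. With $y_{k-1}=g_k-g_{k-1}$, the LS, Fletcher–Reeves (FR) [3] and Polak–Ribière–Polyak (PRP) [4,5] parameters are
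$$\beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$
The strong Wolfe conditions, with $0<\delta<\sigma<1$, are
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.4}$$
Liu's class is defined by
$$|\beta_k|\le t_k|\beta_k^{LS}|,\qquad t_k=\frac{u}{\sigma(1+|r_k|)},\qquad r_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2}.\tag{1.5}$$
Global convergence is asserted in [1] for all $0<u<1/2$.

Gilbert and Nocedal [6] proved convergence for two families of methods. The first has $|\beta_k|\le\beta_k^{FR}$ and $\sigma<1/2$. The second has $\beta_k\ge0$, sufficient descent, and their Property (∗), which makes $\beta_k$ small after a short step. Hager and Zhang [7] and Dai and Kou [8] admit negative parameters, with lower bounds that shrink as $\|d_{k-1}\|$ grows. Dai and Yuan [9] gave a general sufficient condition on $\beta_k$ that applies to methods of both FR and PRP type.

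In the other direction, Powell [10] showed that the PRP method can cycle without approaching a stationary point. Dai et al. [11] showed that, for PRP-type methods, the bound $\beta_k\ge0$ cannot be replaced by a fixed negative bound. Recently Diao [12] obtained counterexamples for the Hestenes–Stiefel method with arbitrary Wolfe constants; there the iterates are unbounded.

These results do not decide what happens when $|\beta_k|$ may exceed $\beta_k^{FR}$ and sizeable negative values are allowed at some iterations but not at others. We settle this question for the class (1.5), over the larger range $0<u<1$. Put
$$q=\frac{u}{\sigma(1-u)},$$
fix any numbers $b_k\in[0,\infty]$, and require
$$\beta_k\ge-b_k\qquad(k\ge2).\tag{1.6}$$
For a set $S\subseteq\{2,3,\dots\}$, define $w_1(S)=0$ and, for $k\ge2$,
$$w_k(S)=\begin{cases}1/b_k,&k\in S,\\ k-\max\{i\in S\cup\{1\}:i<k\},&k\notin S,\end{cases}$$
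where $1/0=\infty$ and $1/\infty=0$. Let
$$P_N(S,\Lambda)=\prod_{k=1}^N\max\{1,w_k(S)/\Lambda\}.$$
One should think of $S$ as the set of iterations with $\beta_k<0$. The product then measures the damping of $d_k$ caused by small negative parameters and by long stretches of nonnegative ones. Our criterion compares this damping with the largest possible growth rate $q$:
$$\sup_N\,q^{-N}P_N(S,\Lambda)=\infty\quad\text{for every }S\text{ and every }\Lambda\ge1.\tag{C}$$

For $n\ge2$, we prove that (1.1)–(1.6) guarantee $\liminf\|g_k\|=0$ on all functions with a bounded level set and a Lipschitz gradient **if and only if $q\le1$ or (C) holds**. The sufficiency of $q\le1$ and of $b_k\equiv0$ is essentially contained in the two theorems of [6]. The new result is the exact boundary for all $q$ and all sequences $(b_k)$.

In particular, the assertion of [1] is false when $q>1$. The proof of [1, Lemma 2.3] passes from $1+\beta_k\|d_{k-1}\|/\|d_k\|\ne0$ to a uniform lower bound on the modulus of this quantity. No such bound holds in our examples.

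Section 2 proves the criterion, together with a bound on $\liminf\|g_k\|$ that needs no sign restriction. Section 3 applies the criterion to specific methods.

## 2. The main results

Throughout, $0<u<1$ and $0<\delta<\sigma<1$. We suppose that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point. The hypothesis on $f$ is that of [1].

**Assumption (H).**

(i) The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

(ii) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

Let $D$ be the diameter of $\Omega$, and let $G=\max_\Omega\|g\|$. A *run* is any sequence satisfying (1.1)–(1.5). The *lower density* of a set $S$ of positive integers is $\liminf_N|S\cap[1,N]|/N$, and the upper density is the corresponding upper limit. We write
$$s_k=x_{k+1}-x_k,\qquad p_k=-g_k^Td_k,\qquad c_k=\frac{\beta_kp_{k-1}}{\|g_k\|^2},\qquad\theta(r)=\frac{|1-r|}{1+|r|}\le1.$$
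In this notation, (1.5) reads $|c_k|\le(u/\sigma)\theta(r_k)$.

The descent estimate in the first lemma is Liu's [1, Lemma 2.1].

**Lemma 2.1.** *Suppose Assumption (H) holds. Every run satisfies $p_k\ge(1-u)\|g_k\|^2$ and*
$$|\beta_k|\le q\,\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\min\Big\{1,\frac{L\|s_{k-1}\|}{\|g_k\|}\Big\}.\tag{2.1}$$

**Proof.** We have $p_1=\|g_1\|^2$. If $p_{k-1}>0$, then (1.4) gives
$$p_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge(1-\sigma|c_k|)\|g_k\|^2\ge(1-u)\|g_k\|^2.$$
This proves the first claim, and by (1.3) all iterates lie in $\Omega$. It also gives $|\beta_k|\le q\,\theta(r_k)\|g_k\|^2/\|g_{k-1}\|^2$. Finally, $\theta(r_k)\le|1-r_k|\le\|y_{k-1}\|/\|g_k\|\le L\|s_{k-1}\|/\|g_k\|$. ∎

The next lemma is classical. Its first part follows by summing (1.3), and its second is Zoutendijk's condition [13]; see also [6].

**Lemma 2.2.** *Suppose Assumption (H) holds. Any method (1.1)–(1.4) with $p_k>0$ for all $k$ satisfies*
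$$\sum_k\alpha_kp_k<\infty,\qquad\sum_k\frac{p_k^2}{\|d_k\|^2}<\infty.$$

Gilbert and Nocedal [6] observed that a failing method with nonnegative parameters moves almost in a straight line over any fixed number of late iterations. We need this property over stretches of unlimited length.

**Lemma 2.3.** *Suppose Assumption (H) holds. Consider any method (1.1)–(1.4) with $\inf_kp_k>0$ and $|\beta_k|\le B\|s_{k-1}\|$ for some constant $B$. Let $D'>D$. Then, for every sufficiently large $k_*$,*
$$\prod_{k=k_*+1}^N|\beta_k|\to\infty\qquad(N\to\infty),\tag{2.2}$$
*and*
$$\sum_{j=i}^k\|s_j\|\le D'\quad\text{whenever }k_*\le i\le k\text{ and }\beta_{i+1},\dots,\beta_k\ge0.\tag{2.3}$$

**Proof.** Put $a_k=\|d_k\|$. Lemma 2.2 gives $a_k\to\infty$ and $\sum\|s_k\|/a_k<\infty$. By (1.2),
$$a_k(1-G/a_k)\le|\beta_k|a_{k-1}.\tag{2.4}$$
Hence, for large $k$, we have $\beta_k\ne0$ and $a_{k+1}\le2B\|s_k\|a_k$. It follows that $\sum a_{k+1}/a_k^2<\infty$. Summing the inequality $a_{k+1}/a_k^2\ge2/a_k-1/a_{k+1}$, we obtain
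$$\sum_k1/a_k<\infty.\tag{2.5}$$
Thus $\prod_{k>k_*}(1-G/a_k)>0$ for large $k_*$. Multiplying the inequalities (2.4) and using $a_N\to\infty$ proves (2.2).

Let $\bar d_k=d_k/a_k$. If $\beta_k>0$, then
$$\|\bar d_k-\bar d_{k-1}\|\le2\|d_k-\beta_kd_{k-1}\|/a_k\le2G/a_k.$$
By (2.5), for large $k_*$ all indices $j$ in (2.3) satisfy $\bar d_i^T\bar d_j\ge D/D'$. Therefore
$$\frac D{D'}\sum_{j=i}^k\|s_j\|\le\bar d_i^T(x_{k+1}-x_i)\le D.\qquad∎$$

We now bound products of step lengths by the arithmetic–geometric mean inequality, as Hager and Zhang [7] do on windows of fixed length.

**Theorem 2.4.** *Suppose Assumption (H) holds. For any run, let $S=\{k:\beta_k<0\}$, and let $\rho$ be the lower density of $S$. Then*
$$\liminf_{k\to\infty}\|g_k\|\le qLD\rho.\tag{2.6}$$
*If the run also satisfies (1.6) and $\liminf\|g_k\|>0$, then $q^N/P_N(S,\Lambda)\to\infty$ for some $\Lambda\ge1$.*

**Proof.** We may assume $\varepsilon=\inf_k\|g_k\|>0$. By Lemma 2.1, Lemma 2.3 applies with $B=qLG/\varepsilon^2$. Fix $D'>D$ and $0<\varepsilon'<\liminf\|g_k\|$. Take $k_*$ as in Lemma 2.3, with $\|g_k\|\ge\varepsilon'$ for $k\ge k_*$. Put
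$$\omega_k=\frac{|\beta_k|\,\|g_{k-1}\|^2}{q\|g_k\|^2}.$$
The gradient factors telescope, so (2.2) gives
$$\prod_{k=k_*+1}^N(q\omega_k)\to\infty.\tag{2.7}$$

Let $\nu_N=|S\cap[1,N]|$. By (2.3), $\sum_{k=k_*}^{N-1}\|s_k\|\le(\nu_N+1)D'$. By (2.1), $\omega_k\le L\|s_{k-1}\|/\varepsilon'$ for $k>k_*$. The mean inequality and (2.7) now give, for all large $N$,
$$1\le\frac{qLD'(\nu_N+1)}{\varepsilon'(N-k_*)}.$$
Taking the lower limit, and then letting $D'\downarrow D$ and $\varepsilon'\uparrow\liminf\|g_k\|$, proves (2.6).

For the second assertion, let $D_1=D'+\sum_{j<k_*}\|s_j\|$. Then (2.3) holds for all $i\ge1$ with $D_1$ in place of $D'$. Choose $\Lambda\ge\max\{1,LD_1/\varepsilon,G^2/(q\varepsilon^2)\}$. By (2.1) and (1.6),
$$\omega_k\le\bar\omega_k:=\begin{cases}\min\{1,\Lambda b_k\},&k\in S,\\ \min\{1,L\|s_{k-1}\|/\varepsilon\},&k\notin S.\end{cases}$$
Every $\bar\omega_k$ is positive, so (2.7) implies $q^N\prod_{k=2}^N\bar\omega_k\to\infty$.

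If $i\in S\cup\{1\}$ and $i+1,\dots,i+m\notin S$, the mean inequality gives
$$\prod_{k=i+1}^{i+m}\bar\omega_k\le\min\{1,\Lambda/m\}^m\le\prod_{\ell=1}^m\min\{1,\Lambda/\ell\}.$$
Splitting $\{2,\dots,N\}\setminus S$ into such stretches, we get $\prod_{k=2}^N\bar\omega_k\le1/P_N(S,\Lambda)$. This proves the assertion. ∎

The converse needs two lemmas. The first shows that if (C) fails at all, then it fails with a large margin. This is why the criterion has no undecided boundary case.

**Lemma 2.5.** *Suppose $q>1$ and (C) fails. Then there are $\Lambda\ge1$ and an infinite set $S\subseteq\{k:b_k>0\}$ such that $S\cup\{1\}$ contains no two consecutive integers and*
$$q^N/P_N(S,\Lambda)\ge e^{\sqrt N}\quad\text{for all large }N\text{ with }N+1\in S.\tag{2.8}$$

**Proof.** There are $T$, $\Lambda_0\ge1$ and $C\ge1$ with $P_N(T,\Lambda_0)\le Cq^N$ for all $N$. In particular, $b_k>0$ on $T$.

Scan $T$ in increasing order, and delete $k$ whenever $k-1$ is $1$ or a retained element. A deleted index receives weight $1$, and every other weight at most doubles. After doubling $\Lambda_0$, we may therefore assume that $T\cup\{1\}$ contains no two consecutive integers. The set $T$ is infinite, because $P_N$ grows faster than every exponential for a finite set.

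Write $T\cup\{1\}=\{k_0<k_1<\cdots\}$, $I_j=\{k_j,\dots,k_{j+1}-1\}$ and $m_j=|I_j|$. Note that $\log k_{j+1}>1$. With $\log^+x=\log\max\{1,x\}$, set
$$z_k=\log^+\frac{w_k(T)}{\Lambda_0},\qquad S=\{k_j:j\ge1,\ z_{k_j}\le2m_j\log k_{j+1}\},\qquad\Lambda=e\Lambda_0,$$
$$Z_j=\sum_{k\in I_j}z_k,\qquad Z_j'=\sum_{k\in I_j}\log^+\frac{w_k(S)}\Lambda.$$
We claim that
$$Z_j-Z_j'\ge\frac{Z_j}{12\Lambda\log k_{j+1}}.\tag{2.9}$$

If $j\ge1$ and $k_j\notin S$, then $w_k(S)\le k_{j+1}$ on $I_j$. Hence $Z_j'\le m_j\log k_{j+1}\le Z_j/2$, and (2.9) holds.

Otherwise $w_k(S)=w_k(T)$ on $I_j$, so that
$$Z_j-Z_j'=\sum_{k\in I_j}\min\{1,z_k\},\qquad Z_j\le3m_j\log k_{j+1}.$$
If $m_j\le4\Lambda$, the sum is at least $\min\{1,Z_j\}$, which gives (2.9). If $m_j>4\Lambda$, then at least $m_j-1-\Lambda\ge m_j/2$ of the weights $1,\dots,m_j-1$ are at least $\Lambda$. Each of these contributes $1$ to the sum, and (2.9) follows again.

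For $N+1\in T$, summing (2.9) yields
$$\log P_N(S,\Lambda)\le\Big(1-\frac1{12\Lambda\log(N+1)}\Big)(N\log q+\log C).$$
This holds for infinitely many $N$, so $S$ is infinite. It also implies (2.8). ∎

The second lemma turns a prescribed motion on a line into a run on a smooth function. Back-and-forth motion with gradients almost orthogonal to the steps goes back to Powell [10]. The use of the tolerance in (1.4) to amplify the directions appears in Dai and Yuan's counterexample for the conjugate descent method [14].

Call a real sequence *negligible* if it is $O(k^{-j})$ for every $j$. The tail sums of a negligible sequence are negligible. Call a finite or infinite sequence $(\xi_k)$ *separated* if $|\xi_k-\xi_j|\ge1/(10j^2)$ whenever $j<k$. We shall use the following fact.

> **(F)** For any $m\ge1$, a finite separated sequence can be extended to a separated sequence by $m$ further terms in any given closed interval of length $1$. The new terms can be taken increasing or decreasing, with consecutive distances at least $1/(2m)$.

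To see this, start at the appropriate end of the interval. Move to the first point permitted by the terms already chosen, select it, advance by $1/(2m)$, and repeat. The skipped portions have total length at most $\sum_j1/(5j^2)<1/3$, so the process stays in the interval.

**Lemma 2.6.** *Let $h\in C^\infty(\mathbb R)$, and let $(\xi_k)$ be bounded and separated. Suppose that $h_k=h(\xi_k)$ satisfies $h_1=0$ and $|h_k|\ge1$ for $k\ge2$. Given nonzero numbers $\gamma_k$ $(k\ge2)$, put*
$$\hat r_k=h_{k-1}/h_k,\qquad\tau_k=\sigma\operatorname{sgn}\gamma_k,\qquad\Gamma_1=1,\qquad\Gamma_k=\gamma_2\cdots\gamma_k.$$
*Consider a rule that computes, from $k,g_{k-1},d_{k-1},g_k$, a parameter $\beta_k$ satisfying (1.5). Assume that:*

*(a) $\Gamma_k(\xi_{k+1}-\xi_k)>0$ for all $k$, and $(1/\Gamma_k)$ is negligible;*

*(b) there is $K>0$ such that, whenever $p_{k-1}\ge(1-u)\|g_{k-1}\|^2>0$ and $g_k\ne0$, the rule gives*
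$$\frac{c_k\operatorname{sgn}\gamma_k}{1-c_k\tau_k}\ge|\gamma_k|-K|r_k-\hat r_k|.\tag{2.10}$$

*Then there is $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a compact set, on which the rule has a run with $\|g_k\|\ge1$ for all $k\ge2$.*

**Proof.** *Step 1: gradients and directions.* Put
$$H=\sup_k|h_k|,\qquad C_0=K(1+H)+\frac1{1-u},\qquad X_1=1+C_0\sum_{j\ge2}\frac1{|\Gamma_j|}.$$
We construct vectors $g_k,d_k$ and numbers $X_k,\lambda_k$ with $p_k\ge(1-u)\|g_k\|^2$ and
$$\frac{d_k}{p_k}=X_k(1,\lambda_k),\qquad g_k=\Big(-\frac1{X_k}-\lambda_kh_k,\ h_k\Big),\qquad\frac{X_k}{\Gamma_k}\ge1+C_0\sum_{j>k}\frac1{|\Gamma_j|}.\tag{2.11}$$
For $k=1$, take $\lambda_1=0$ and $d_1=-g_1=(1/X_1,0)$. Given the data at $k-1$, define
$$g_k=\Big(\frac{\tau_k}{X_{k-1}}-\lambda_{k-1}h_k,\ h_k\Big).\tag{2.12}$$
Obtain $\beta_k$ from the rule and $d_k$ from (1.2). Then $\|g_k\|\ge1$ and
$$g_k^Td_{k-1}=\tau_kp_{k-1}.\tag{2.13}$$
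Consequently $p_k=(1-c_k\tau_k)\|g_k\|^2\ge(1-u)\|g_k\|^2$, and
$$\frac{d_k}{p_k}=\frac1{1-c_k\tau_k}\Big(c_k\frac{d_{k-1}}{p_{k-1}}-\frac{g_k}{\|g_k\|^2}\Big).\tag{2.14}$$
Moreover, $g_{k-1}-\hat r_kg_k=(-(1+\hat r_k\tau_k)/X_{k-1},\,0)$. Therefore
$$|r_k-\hat r_k|\le\frac{\|g_{k-1}-\hat r_kg_k\|}{\|g_k\|}\le\frac{1+H}{|X_{k-1}|}.$$
Let $X_k$ be the first component of (2.14). Since $X_{k-1}/\Gamma_{k-1}>0$, condition (2.10) gives
$$\frac{X_k}{\Gamma_k}\ge\Big(|\gamma_k|-\frac{K(1+H)}{|X_{k-1}|}\Big)\frac{|X_{k-1}|}{|\Gamma_k|}-\frac1{(1-u)|\Gamma_k|}=\frac{X_{k-1}}{\Gamma_{k-1}}-\frac{C_0}{|\Gamma_k|}.$$
This proves the inequality in (2.11). In particular $X_k\ne0$, so the first identity in (2.11) defines $\lambda_k$. The second follows from $g_k^Td_k/p_k=-1$.

*Step 2: points and function values.* Define
$$\eta_1=0,\qquad\eta_{k+1}=\eta_k+\lambda_k(\xi_{k+1}-\xi_k),\qquad x_k=(\xi_k,\eta_k),\qquad\alpha_k=\frac{\xi_{k+1}-\xi_k}{p_kX_k}.$$
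By (a) and (2.11), we have $\alpha_k>0$, relation (1.1) holds, and $(1/X_k)$ is negligible. Hence $f_k=\sum_{j\ge k}\alpha_jp_j$ is finite and negligible, and
$$f_{k+1}=f_k-\alpha_kp_k.\tag{2.15}$$
Comparing (2.11) with (2.12) gives
$$(\lambda_k-\lambda_{k-1})h_k=-1/X_k-\tau_k/X_{k-1}.$$
Thus $\lambda_k$ has a limit $\lambda$, and $(\lambda_k-\lambda)$ is negligible. The increments of $\eta_k-\lambda\xi_k$ are then negligible too. So there is a constant $\eta_*$ for which $\zeta_k=\eta_k-\lambda\xi_k-\eta_*$ is negligible. In particular, $(x_k)$ is bounded.

*Step 3: interpolation.* The sequences
$$A_k=f_k-\zeta_kh_k,\qquad B_k=(\lambda-\lambda_k)h_k-1/X_k-\zeta_kh'(\xi_k)$$
are negligible. Let $\chi\in C^\infty(\mathbb R)$ be supported in $[-1,1]$ and equal to $1$ near $0$. Set
$$\phi(\xi)=\sum_k\big(A_k+B_k(\xi-\xi_k)\big)\,\chi\big(20k^2(\xi-\xi_k)\big).$$
For fixed $i$, the $i$th derivative of the $k$th term is uniformly $O(k^{2i}(|A_k|+|B_k|))$. Hence $\phi$ is smooth and can be differentiated term by term. By separation, the $k$th term vanishes near every $\xi_j$ with $j\ne k$. Thus $\phi(\xi_k)=A_k$ and $\phi'(\xi_k)=B_k$. It follows that
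$$F(\xi,\eta)=(\eta-\lambda\xi-\eta_*)h(\xi)+\phi(\xi)$$
satisfies $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$.

Finally, take a smooth compactly supported $\psi$ equal to $1$ on an open ball containing all $x_k$, and put $f=\psi F+(1-\psi)\|x\|^2$. Conditions (1.3) and (1.4) follow from (2.15) and (2.13). ∎

We can now prove the main theorem.

**Theorem 2.7.** *Let $0<u<1$, $0<\delta<\sigma<1$ and $b_k\in[0,\infty]$.*

*(i) If $q\le1$ or (C) holds, then under Assumption (H) every method (1.1)–(1.6) satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) If $q>1$ and (C) fails, then for every $n\ge2$ there is $f\in C^\infty(\mathbb R^n)$, with bounded level sets and a globally Lipschitz gradient, on which some method (1.1)–(1.6) has $\|g_k\|\ge1$ for all $k\ge2$.*

**Proof.** (i) If $\liminf\|g_k\|>0$, Theorem 2.4 gives $S$ and $\Lambda$ with $q^N/P_N(S,\Lambda)\to\infty$. Then (C) fails, and $q>1$ because $P_N\ge1$.

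(ii) It suffices to treat $n=2$. In higher dimensions, add the squares of the remaining coordinates and start those coordinates at zero.

Take $S$ and $\Lambda$ from Lemma 2.5. We apply Lemma 2.6 to the rule
$$\beta_k=\begin{cases}-\min\{t_k|\beta_k^{LS}|,\ b_k\},&k\in S,\\ t_k|\beta_k^{LS}|,&k\notin S,\end{cases}$$
which satisfies (1.5) and (1.6). The function
$$Q(r)=\frac{u\,\theta(r)}{\sigma(1-u\,\theta(r))}$$
is Lipschitz on $\mathbb R$, and
$$Q(r)=q\quad(r\le0),\qquad Q(e^t)\ge(1-u)q\tanh(|t|/2)\quad(t\in\mathbb R).\tag{2.16}$$

*The function $h$.* Choose an integer $M\ge2e\Lambda/(1-u)$ and a number $R>1$ with $(1-u)(R-1)^2\ge q\Lambda$. Let $J_i=[2i,2i+1]$ for $0\le i\le M+3$. Call $J_0,J_1,J_{M+2},J_{M+3}$ *outer* intervals, and the remaining $M$ intervals *inner*. Take a smooth $h$ with $h(-1)=0$ and, for $\xi\in J_i$,
$$h(\xi)=\begin{cases}(-1)^i,&J_i\text{ outer},\\ (-1)^iRe^{4M(\xi-2i)},&J_i\text{ inner}.\end{cases}$$

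*The points $\xi_k$.* Write $S\cup\{1\}=\{k_0<k_1<\cdots\}$, and start at $\xi_1=-1$. The $j$th *sweep* leads from $\xi_{k_j}$ to $\xi_{k_{j+1}}$. It moves right for even $j$ and left for odd $j$, and it has $m=k_{j+1}-k_j-1\ge1$ intermediate points. Of the first two inner intervals in the direction of travel, let $J$ be one on which $h\cdot h_{k_j}\le0$. Using (F), choose the points as follows.

- If $m<M$, put one intermediate point in each of $m$ consecutive inner intervals, beginning with $J$.
- If $m\ge M$, put all intermediate points in $J$, in the order of travel and at least $1/(2m)$ apart.
- Put $\xi_{k_{j+1}}$ in the outer interval at the far end on which the sign of $h$ is opposite to that of $h_{k_{j+1}-1}$.

The resulting sequence is bounded and separated. Define
$$\gamma_k=\begin{cases}-q\min\{1,\Lambda b_k\},&k\in S,\\ q\min\{1,e\Lambda/m\},&k\text{ is one of the }m\text{ intermediate indices of a sweep}.\end{cases}$$

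*Condition (a).* Both $\Gamma_k$ and $\xi_{k+1}-\xi_k$ start positive and change sign exactly at the indices in $S$. Since $m!\ge(m/e)^m$,
$$\prod_{\ell=1}^m\min\{1,\Lambda/\ell\}\le\min\{1,\Lambda^m/m!\}\le\min\{1,e\Lambda/m\}^m.$$
By (2.8), for large $N$ with $N+1\in S$ we therefore have
$$|\Gamma_N|\ge q^{N-1}/P_N(S,\Lambda)\ge e^{\sqrt N}/q.$$
For general $N$, let $N'\ge N$ be the first index with $N'+1\in S$. The factors $\gamma_{N+1},\dots,\gamma_{N'}$ belong to one sweep. They are at most $q$, and they exceed $1$ only if $m<qe\Lambda$. Thus $|\Gamma_N|\ge q^{-qe\Lambda}|\Gamma_{N'}|$, and $(1/\Gamma_N)$ is negligible.

*Condition (b).* Let $K\ge q$ be a Lipschitz constant of $Q$.

For $k\notin S$, the left side of (2.10) is $Q(r_k)$, so it suffices to show $Q(\hat r_k)\ge\gamma_k$. This is clear if $\hat r_k\le0$. Otherwise $\xi_{k-1}$ and $\xi_k$ lie in the same inner interval, $m\ge M$, and $|\log\hat r_k|\ge2M/m$. Since $\tanh t\ge t/2$ on $[0,1]$, (2.16) gives
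$$Q(\hat r_k)\ge\frac{(1-u)qM}{2m}\ge\frac{qe\Lambda}m\ge\gamma_k.$$

For $k\in S$, the left side of (2.10) is $|c_k|/(1-\sigma|c_k|)\ge|c_k|$. The inequality is trivial if $|r_k-\hat r_k|\ge1$, because $K\ge q$. Otherwise $\hat r_k\le-R$ gives $r_k\le1-R<0$, and there are two cases. If $|\beta_k|=t_k|\beta_k^{LS}|$, the left side equals $q\ge|\gamma_k|$. If $|\beta_k|=b_k$, then $\|g_{k-1}\|\ge|r_k|\,\|g_k\|$ yields
$$|c_k|=\frac{b_kp_{k-1}}{\|g_k\|^2}\ge(1-u)r_k^2b_k\ge q\Lambda b_k\ge|\gamma_k|.$$

Lemma 2.6 now completes the proof. ∎

Part (ii) concerns guarantees that hold for all step lengths satisfying (1.3)–(1.4). It makes no claim about which of these steps a particular line search routine returns.

## 3. Some specific methods

We begin with the setting of [1], where $b_k\equiv\infty$. Condition (C) then fails for $q>1$, as one sees by taking $S=\{2,3,\dots\}$. The failure already occurs for the simplest formula in the class.

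**Corollary 3.1.** *Let $n\ge2$. The method $\beta_k=t_k\beta_k^{LS}$ satisfies $\liminf\|g_k\|=0$ for all problems satisfying Assumption (H) and all strong Wolfe steps if and only if $\sigma\ge u/(1-u)$. The same is true of the whole class (1.5).*

**Proof.** The stated inequality is $q\le1$, so sufficiency follows from Theorem 2.7(i).

Let $q>1$. Since $Q(R)\to q$ as $R\to\infty$, we can choose $R>1$ with $Q(R)>1$. Take a smooth $h$ with $h(-1)=0$, with $h=1$ on $J_0\cup J_2$, and with $h=R$ on $J_1$. By (F), there is a separated sequence that starts at $\xi_1=-1$ and then visits $J_1,J_2,J_1,J_0$ periodically. Then $\hat r_2=0$, $\hat r_k=R$ for odd $k\ge3$, and $\hat r_k=1/R$ for even $k\ge4$.

Put $\gamma_2=q$ and $\gamma_k=(-1)^kQ(R)$ for $k\ge3$. Condition (a) of Lemma 2.6 holds. Here $c_k=(u/\sigma)(1-r_k)/(1+|r_k|)$, so the left side of (2.10) is a Lipschitz function of $r_k$, uniformly in $k$. It equals $|\gamma_k|$ at $r_k=\hat r_k$, which gives (b). ∎

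For example, with $\sigma=0.1$ the class is globally convergent exactly when $u\le1/11$.

For all $u$ and $\sigma$, convergence is restored if the negative parts of the parameters are small on average along a subsequence.

**Corollary 3.2.** *Suppose Assumption (H) holds. Every run with*
$$\liminf_{N\to\infty}\frac1N\sum_{k=2}^N\min\{1,\max\{0,-\beta_k\}\}=0$$
*satisfies $\liminf\|g_k\|=0$.*

**Proof.** Take $b_k=\max\{0,-\beta_k\}$. If the conclusion fails, then $q>1$ and $P_N(S,\Lambda)\le Cq^N$ for some $S,\Lambda,C$. For each $W>\Lambda$, the set $\{k:w_k(S)>W\}$ then has upper density at most $\log q/\log(W/\Lambda)$.

Choose $W$ so that this bound is at most $1/2$. Every index with $w_k(S)\le W$ lies in $[i,i+W]$ for some $i\in S\cup\{1\}$. Hence $S$ has lower density at least $1/(2W+2)$.

Now apply the same bound with a sufficiently large $W'$. It shows that $\{k\in S:b_k\ge1/W'\}$ has positive lower density, which contradicts the hypothesis. ∎

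The criterion also covers methods in which almost every parameter is free of any sign restriction. Fix $a>0$, and put
$$N_j=2^{j^2},\qquad n_j=\Big\lfloor\frac{aN_j}{\log N_j}\Big\rfloor,\qquad E=\bigcup_{j\ge j_0}\{N_j-n_j+1,\dots,N_j\}.$$
Here $j_0\ge2$ is so large that $1\le n_j\le N_j/2$ for $j\ge j_0$. The set $E$ has density zero.

**Corollary 3.3.** *Let $n\ge2$ and $q>1$. All runs with $\beta_k\ge0$ for $k\in E$, on all problems satisfying Assumption (H), have $\liminf\|g_k\|=0$ if and only if $a>\log q$.*

**Proof.** Take $b_k=0$ on $E$ and $b_k=\infty$ on $S_0=\{2,3,\dots\}\setminus E$. Every set $S$ satisfies $w_k(S)\ge w_k(S_0)$ if it avoids $E$, and has an infinite weight if it meets $E$. So (C) need only be tested on $S_0$.

For fixed $\Lambda$, the $j$th block of $E$ contributes
$$\sum_{\ell=1}^{n_j}\log^+(\ell/\Lambda)=n_j\log n_j+O(n_j)=(a+o(1))N_j$$
to $\log P_{N_j}(S_0,\Lambda)$. Thus (C) holds if $a>\log q$.

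Now let $a\le\log q$ and $\Lambda=1$. The $i$th block contributes at most $n_i\log n_i\le aN_i$. If the $j$th block is the last one that begins at or before $N$, then
$$\log P_N(S_0,1)\le n_j\log n_j+2aN_{j-1},\qquad N\log q\ge a(N_j-n_j)\ge n_j\log N_j-an_j.$$
Since $N_j/n_j\to\infty$ and $N_{j-1}=o(n_j)$, we have $P_N(S_0,1)\le q^N$ for all large $N$. So (C) fails, and Theorem 2.7 gives both assertions. ∎

In particular, consider the method
$$\beta_k=\begin{cases}t_k|\beta_k^{LS}|,&k\in E,\\ t_k\beta_k^{LS},&k\notin E.\end{cases}$$
Under Assumption (H) and the strong Wolfe conditions, it satisfies $\liminf\|g_k\|=0$ whenever $a>\log q$. It imposes no restarts, and its formula differs from that of Corollary 3.1 only in sign, on a set of iterations of density zero.
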